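\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pP}{\widetilde{\mathbb{P}}}
\DeclareMathOperator{\conv}{conv}
\let\epsilon\varepsilon
\newenvironment{proofof}[1]
  {\renewcommand{\proofname}{Proof of #1}\begin{proof}}
  {\qed\end{proof}}

\begin{document}
\title{Approximating the Leader--Potential Hull of Bilevel 0-1 Shortest-Path Problems with No Loss in the Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating the Leader--Potential Hull}
\institute{}
\maketitle

\begin{abstract}
We approximate the convex hull of the set that couples a binary leader with the node potentials of a shortest-path follower.
We assume that the leader ranges over the whole cube, that the integer arc costs are nondecreasing in the leader variables, and that each variable affects at most $\kappa$ arcs.
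Let $L$ be the size of the instance with costs written in unary.
For every fixed $\gamma>0$, we give an explicit extended formulation of size polynomial in $L$ that contains the hull and has the following property.
Each of its points enters the hull once the leader coordinates are increased by $L^{-2}$, multiplied by $O(\kappa L^{\gamma})$, and capped at one.
The potentials do not move.
With quasi-polynomial size, the factor drops to $\kappa\,2^{O(\sqrt{\log L})}$.
In contrast, all root cuts and unit-supply cuts together can need a factor $\Omega(L)$.
The result gives approximate separation for all supply vectors at once, and a guarantee in expectation for minimum-cost flow interdiction with arbitrary supplies.
The proof rounds locally consistent distributions of potentials by a recursion whose error has the same law at every point, so that all biases cancel exactly.
\end{abstract}

\section{Introduction}

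In a bilevel 0-1 shortest-path problem, a leader chooses a binary vector $\bm x$, and a follower then takes a shortest path under arc costs $\bm q(\bm x)=Q\bm x+\bm q_0$.
Dualizing the follower introduces node potentials $\bm\theta$ and leads to the \emph{leader--potential set}
\begin{equation}\label{eq:S}
\mathcal S=\{(\bm x,\bm\theta)\in\{0,1\}^n\times\R^{\mathcal V}:\ D^\top\bm\theta\le\bm q(\bm x),\ \theta_t=0\},
\end{equation}
where $D$ is the incidence matrix of the network and $t$ is its destination.
Pacheco, Carvalho, and Yu~\cite{PCY} identify this set as the one to convexify: with the bilinear optimality constraint kept, its convex hull closes the gap of the single-level reformulation.
They show that the potential coefficients of a valid inequality form a supply vector of the network, and that supplies with one source and one sink do not describe the hull.
They also prove that exact separation is NP-hard, and they generate cuts that separate a fractional vertex but carry no bound on their strength.
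This leaves open how close a tractable system of inequalities can come to $\conv(\mathcal S)$.

Exact descriptions are known under structural assumptions.
Conforti et al.~\cite{CDEW} give compact formulations for mixed-integer sets with dual network constraints when the fractional parts of the continuous variables come from a short list.
Kolman and Kouteck\'y~\cite{KK} do so for constraint satisfaction problems of bounded treewidth, and Kolman~\cite{Kolman} treats length-bounded cuts as such a problem on the potentials.
For minimum-cost flow interdiction, Zhou et al.~\cite{ZJS} give conditions under which the value function is submodular or supermodular.

On general networks, published guarantees concern a single pair of terminals.
Shortest-path interdiction is a linear program when the leader is continuous~\cite{FH}, but with a binary leader it is NP-hard to approximate within a factor below two~\cite{Khachiyan}.
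For length-bounded edge cuts, the best published ratio is $O(|\mathcal V|^{2/3})$~\cite{Baier,Kolman}, and constant ratios are excluded under the Unique Games Conjecture~\cite{Lee}.
A guarantee for one pair, or for each pair separately, says little about the hull (Example~\ref{ex:unit}).
To approximate the hull, a single random solution must reproduce all the potentials of a fractional point together.
We show that this can be done exactly.

\paragraph{Contributions and organization.}
Section~\ref{sec:setting} states our assumptions: a leader without side constraints, integer data, and $Q\ge0$ with at most $\kappa$ nonzero entries per column.
Sizes are measured by the unary size $L$ of the instance.
\begin{enumerate}[label=(\roman*)]
\item For every $k\ge1$, we give a relaxation of $\conv(\mathcal S)$ of size $L^{O(k)}$ that is exact in the potentials.
In the leader coordinates it loses an additive $L^{-2}$ and a factor $\kappa\,2^{O(k)}(L^{12/k}+\log^3L)$ (Section~\ref{sec:relaxation}).
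\item We derive this from a rounding theorem for locally consistent distributions of bounded integer potentials.
The theorem preserves the mean of every potential difference and controls all of their tails (Sections~\ref{sec:rounding} and~\ref{sec:fields}).
\item We obtain approximate separation over all supplies, and a randomized interdiction strategy for minimum-cost flows whose value and budget are guaranteed in expectation (Section~\ref{sec:cuts}).
\end{enumerate}

\section{Problem Setting}\label{sec:setting}

We first fix the networks and then the measure of quality for a relaxation.

\subsection{Network assumptions}

As in~\cite{PCY}, the network $(\mathcal V,\mathcal A)$ is acyclic, and every node and arc lies on a path from the root $r$ to the destination $t$.
Parallel arcs are allowed.
The row of $D^\top\bm\theta\le\bm q(\bm x)$ for an arc $a$ from $u$ to $v$ reads $\theta_u-\theta_v\le q_a(\bm x)$.

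We assume throughout that $Q$ and $\bm q_0$ are integral, that $Q\ge0$, and that each column of $Q$ has at most $\kappa\ge1$ nonzero entries.
The base costs $\bm q_0$ may have any sign, and a nonpositive column of $Q$ can be handled by complementing its variable.
Interdiction with one variable per arc has $\kappa=1$.
The \emph{unary size} is
\[
L=n+|\mathcal V|+|\mathcal A|+\sum_{a,i}Q_{ai}+\sum_a|q_{0a}|.
\]

A \emph{supply} is a vector $\bm\beta=D\bm\lambda$ with $\bm\lambda\ge\bm0$.
By linear programming duality, the minimum cost of a flow with this supply is
\[
f_{\bm\beta}(\bm x)=\max\{\bm\beta^\top\bm\theta:\ D^\top\bm\theta\le\bm q(\bm x),\ \theta_t=0\}.
\]
We write $\hat f_{\bm\beta}(\bm x)=\max\{\bm\beta^\top\bm\theta:(\bm x,\bm\theta)\in\conv(\mathcal S)\}$ for its concave envelope over the binary points.
A \emph{unit supply} is $\bm e_u-\bm e_v$ for nodes joined by a directed path.
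The valid inequalities with supply $\bm e_r-\bm e_t$ are the \emph{root cuts} of~\cite{PCY}.

\subsection{The leader factor of a relaxation}

For $\bm x\in[0,1]^n$ and $\gamma\ge1$, define $\bm x^{[\gamma]}$ by
\[
x^{[\gamma]}_i=\begin{cases}0&\text{if }x_i=0,\\ \min\{1,\gamma(x_i+L^{-2})\}&\text{otherwise.}\end{cases}
\]
A set $\mathcal R\supseteq\conv(\mathcal S)$ has \emph{leader factor} $\gamma$ if
\[
(\bm x,\bm\theta)\in\mathcal R\quad\Longrightarrow\quad(\bm x^{[\gamma]},\bm\theta)\in\conv(\mathcal S).
\]
In that case, whenever $\bm\beta^\top\bm\theta\le\bm\pi^\top\bm x+\pi_0$ is valid for $\mathcal S$ and $\bm\pi\ge\bm0$, every point of $\mathcal R$ satisfies
\[
\bm\beta^\top\bm\theta\le\gamma\,\bm\pi^\top(\bm x+L^{-2}\bm1)+\pi_0 .
\]
Neither $\bm\beta$ nor $\pi_0$ is scaled.
Thus the guarantee remains meaningful when the terms of $\bm\beta^\top\bm\theta$ nearly cancel.

Example~2 of~\cite{PCY} shows that unit supplies do not describe the hull.
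They do not approximate it either.

\begin{example}\label{ex:unit}
Let $n=1$, let $J\ge2$ be an integer, and let $\mathcal V=\{r,u_1,u_2,v_1,v_2,t\}$.
The arc $u_1\to v_1$ has cost $Jx$, and the arcs $u_1\to v_2$ and $u_2\to v_1$ have cost one.
The arcs $u_2\to v_2$, $r\to u_i$, and $v_i\to t$ have cost zero.
Here $L=J+17$.
Consider the point
\[
\bar x=2/J,\qquad(\bar\theta_r,\bar\theta_{u_1},\bar\theta_{u_2},\bar\theta_{v_1},\bar\theta_{v_2},\bar\theta_t)=(-2,0,-1,-2,-1,0).
\]
It satisfies every cut with a unit supply.
For a pair $(u_i,v_j)$, the only path is one arc, whose inequality holds.
For a pair that starts at $r$ or ends at $t$, the potential difference is nonpositive and all costs are nonnegative.
However, the inequality
\[
\theta_{u_1}+\theta_{u_2}-\theta_{v_1}-\theta_{v_2}\le2x
\]
is valid for $\mathcal S$, and its left-hand side equals $2$ at $\bar{\bm\theta}$.
Hence the closure of all unit-supply cuts has leader factor at least $J/3$.
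\end{example}

\section{Valid Inequalities from Local Distributions}\label{sec:main}

Section~\ref{sec:relaxation} defines the relaxation and states the main theorem.
Section~\ref{sec:rounding} gives the rounding result behind it, and Section~\ref{sec:fields} explains the recursion.
All proofs are in Appendix~\ref{appx}.

\subsection{The relaxation}\label{sec:relaxation}

Let $I$ be a finite interval of integers.
An \emph{$\ell$-local family} on $I$ assigns a probability distribution on $I^T$ to every set $T$ of at most $\ell$ nodes, with consistent marginals.
These are the constraints of the Sherali--Adams hierarchy~\cite{SA}, applied to the values of the potentials.
We denote the local variables by $\vartheta_v$.
We write $\pP$ and $\pE$ for probabilities and expectations that involve at most $\ell$ nodes; both are linear in the family.

Replace each arc that depends on several leader variables by a path with one arc per variable, placing the base cost on the first arc.
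The original set $\mathcal S$ is a coordinate projection of the new one.
Each arc now has cost $c_a+d_ax_{i(a)}$, where $d_a\ge0$ and the index $i(a)$ is defined only if $d_a>0$.
On this network, consider the system
\begin{equation}\label{eq:lp}
\begin{aligned}
&\vartheta\text{ is a $(2k+1)$-local family on }\{-L,\dots,L\},&&\pP(\vartheta_t=0)=1,\\
&\pP(\vartheta_u-\vartheta_v>c_a+d_a)=0&&\text{for all }a=(u,v),\\
&\pP(\vartheta_u-\vartheta_v>c_a)\le x_{i(a)}&&\text{for all }a=(u,v)\text{ with }d_a>0,\\
&\bm\theta=\pE\bm\vartheta+\bm\zeta,\quad D^\top\bm\zeta\le\bm0,\quad\zeta_t=0,&&\bm x\in[0,1]^n.
\end{aligned}
\end{equation}
Let $\mathcal R_k$ be its projection onto $\bm x$ and the potentials of the original nodes.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, for every integer $k\ge1$, system~\eqref{eq:lp} is a linear system of size $L^{O(k)}$.
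Its projection $\mathcal R_k$ contains $\conv(\mathcal S)$ and has leader factor $\kappa\alpha_k$, where
\[
\alpha_k=2^{O(k)}\bigl(L^{12/k}+\log^3L\bigr).
\]
\end{theorem}

For fixed $k$, the size is polynomial in $L$ and the factor is $O(\kappa L^{12/k})$.
For $k=\lceil\sqrt{\log_2L}\,\rceil$, the size is $L^{O(\sqrt{\log L})}$ and the factor is $\kappa\,2^{O(\sqrt{\log L})}$.
No assumption is made on the shape of the network.

\subsection{Rounding that preserves the potentials}\label{sec:rounding}

The next theorem does not refer to arcs.
Fix a node set $\mathcal V$ and integers $k,U\ge1$ and $N\ge\max\{2,|\mathcal V|U\}$.
Let $m\ge2$ be the least integer such that
\begin{equation}\label{eq:m}
m^k\ge2N^2\qquad\text{and}\qquad e^{m/10}\ge10Nm^k,
\end{equation}
and set
\[
\delta=m^{-k},\qquad\alpha=4\cdot20^{4k}m^3 .
\]
Then $m=O(N^{2/k}+k\log(2k)+\log N)$, so $\alpha=2^{O(k)}(N^{6/k}+\log^3N)$.

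\begin{theorem}\label{thm:round}
For every $(2k+1)$-local family on $\{0,\dots,U\}$, there is a bounded random vector $\bm\Theta\in\Z^{\mathcal V}$ such that, for all $u,v\in\mathcal V$ and $c\in\Z$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E(\Theta_u-\Theta_v)=\pE(\vartheta_u-\vartheta_v)$;
\item if $\pP(\vartheta_u-\vartheta_v>c)=0$, then $\Theta_u-\Theta_v\le c$ always;
\item $\Pr[\Theta_u-\Theta_v>c]\le\alpha\bigl(\pP(\vartheta_u-\vartheta_v>c)+1/N\bigr)$.
\end{enumerate}
With exact real arithmetic, logarithms, and uniform random reals, $\bm\Theta$ can be sampled in an expected number $N^{O(k)}$ of operations.
\end{theorem}

Rounding all the means $\pE\vartheta_v$ with one random threshold gives (i) and (ii), but it fails (iii).
If $\vartheta_u-\vartheta_v$ equals $U$ with probability $1/U$ and is zero otherwise, that rounding makes the difference equal to one with certainty.
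The leader would then pay for the arc every time.
We must keep large, rare jumps large and rare.

\subsection{Fields and the recursion}\label{sec:fields}

We work on the set of \emph{points} $Z=\mathcal V\times\{-U,\dots,U\}$, where the second coordinate is a shift of the potential.
Copying nodes by label in this way is standard for convex costs~\cite{Ishikawa}.

A \emph{level} is a pair $(\nu,s)\in\{1,m^{-1},\dots,m^{-k}\}^2$ other than $(\delta,\delta)$.
Its \emph{depth} is the integer $j$ with $\nu s=m^{-j}$, and we associate with it
\[
\epsilon=\frac{\nu s}{2m^2},\qquad K=20^{2k-j}.
\]
A \emph{field} at this level is a family $\Phi=(\Phi_z)_{z\in Z}$ of functions of $\bm\vartheta$ with values in $[0,s]$.
We require that, for some set of at most $j$ nodes, each $\Phi_{(v,\tau)}$ depends only on $\vartheta_v$ and on the potentials of these nodes.
The \emph{mean} of the field is $h(z)=\pE\Phi_z$.
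For $\eta,p\ge\delta$, an ordered pair of points $(y,z)$ is \emph{$(\eta,p)$-regular} if
\[
\pP(\Phi_z>\Phi_y)\le\nu\qquad\text{and}\qquad\pP(\Phi_z>\Phi_y+\eta)\le p.
\]
Such a pair satisfies
\begin{equation}\label{eq:increment}
h(z)-h(y)\le\pE(\Phi_z-\Phi_y)_+\le\nu\eta+sp.
\end{equation}
The following lemma replaces $h$ by a random function in which the term $sp$ is realized only rarely.

\begin{lemma}\label{lem:field}
For each level $(\nu,s)$ there is a symmetric probability law $\mathcal L_{\nu,s}$ on $[-\epsilon,\epsilon]$ such that every field $\Phi$ at this level admits a random function $H:Z\to\R$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $z$, the error $H(z)-h(z)$ has law $\mathcal L_{\nu,s}$.
\item If $\pP(\Phi_y\le\Phi_z)=1$, then $H(y)\le H(z)$ always.
\item If $(y,z)$ is $(\eta,p)$-regular, then $Y=(H(z)-H(y)-K\nu\eta)_+$ satisfies
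\[
\E Y\le Ksp\qquad\text{and}\qquad\Pr[Y>0]\le2m^3Kp/\nu .
\]
\end{enumerate}
\end{lemma}

The proof has three steps.
First, near a \emph{seed} $w\in Z$, we split $(\Phi_z-\Phi_w)_+$ at height $s/m$.
The lower part has a smaller range, and the upper part is rarely nonzero, so both are fields of greater depth.
We round them recursively and pass the upper one through a randomly shifted staircase, as in dithered quantization~\cite{Schuchman}.

Second, we join the functions of different seeds by a minimum with random offsets, in the manner of clustering by exponential shifts~\cite{MPX}.
A minimum preserves monotonicity, but it is biased, and the bias varies from point to point.

The third step removes the bias.
We draw the offsets from a Poisson process, so that the minimum is exactly a Gumbel variable; this is the classical representation of max-stable processes~\cite{deHaan,MTM}.
By (a) for the two deeper levels, the bias at $z$ depends on the field only through the distances $\pE|\Phi_z-\Phi_w|$.
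These distances are the same for the reflected field $s-\Phi$.
Subtracting an independent minimum built from the reflected field therefore leaves a logistic error, with one law at all points.
This restores (a) and lets the induction continue.

\section{Cut Generation}\label{sec:cuts}

The cut generation in~\cite{PCY} first fixes a supply and then optimizes the leader coefficients.
Separation over $\mathcal R_k$ chooses both at once and comes with a guarantee.
In this section, $\gamma=\kappa\alpha_k$ and the assumptions of Section~\ref{sec:setting} remain in force.

\begin{corollary}\label{cor:separation}
Given a rational point $(\bar{\bm x},\bar{\bm\theta})$ with $\bar{\bm x}\in[0,1]^n$, a linear program of size $L^{O(k)}$ either yields a violated inequality that is valid for $\mathcal S$, or certifies that $(\bar{\bm x}^{[\gamma]},\bar{\bm\theta})\in\conv(\mathcal S)$.
Moreover, for every supply $\bm\beta$,
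\[
\hat f_{\bm\beta}(\bar{\bm x})\le\max\{\bm\beta^\top\bm\theta:(\bar{\bm x},\bm\theta)\in\mathcal R_k\}\le\hat f_{\bm\beta}(\bar{\bm x}^{[\gamma]}).
\]
\end{corollary}

\subsection{Interdiction with arbitrary supplies}

Let the leader pay $b_i\ge0$ for setting $x_i=1$, with a budget $B\ge\max_ib_i$.
For a supply $\bm\beta$, let $\mathrm{OPT}$ be the largest value of $\E f_{\bm\beta}(\bm X)$ over random binary vectors with $\E\,\bm b^\top\bm X\le B$.
This is at least the value of the best deterministic decision within the budget.

\begin{corollary}\label{cor:interdiction}
After solving a linear program of size $L^{O(k)}$, one can sample, as in Theorem~\ref{thm:round}, a binary vector $\bm X$ with
\[
\E f_{\bm\beta}(\bm X)\ge\mathrm{OPT}\qquad\text{and}\qquad\E\,\bm b^\top\bm X\le2\gamma B.
\]
One can also sample a binary vector $\bm X'$ with
\[
\E f_{\bm\beta}(\bm X')-f_{\bm\beta}(\bm0)\ge\frac{\mathrm{OPT}-f_{\bm\beta}(\bm0)}{2\gamma}\qquad\text{and}\qquad\E\,\bm b^\top\bm X'\le B.
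\]
\end{corollary}

The supply does not enter $L$ or $\gamma$, so it may be large and have many sources and sinks.
The corollary therefore covers feasible minimum-cost flow problems with finite capacities on any directed graph, when the leader raises arc costs.
The standard removal of capacities~\cite{AMO} gives a bipartite acyclic network and moves the capacities into the supply.
The nodes $r$ and $t$ can then be attached by arcs of cost zero.

\subsection{Limits of the guarantee}

A constant leader factor should not be expected from any formulation that can be constructed in time polynomial in $L$.
To see this, give each arc of an acyclic graph the cost $1+\ell x_a$, and add an arc $r\to t$ of constant cost $\ell$.
The face $\theta_r=\ell$ of $\conv(\mathcal S)$ projects onto the convex hull of the arc sets that meet every original $r$--$t$ path with fewer than $\ell$ arcs.
Since the potentials are preserved, a constant leader factor would estimate the minimum size of such a set within a constant.
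Lee~\cite{Lee} proves that this is NP-hard under the Unique Games Conjecture, a proof of which has been announced in~\cite{UGT}.

When the leader has side constraints, $\mathcal R_k$ remains valid, but $\bm x^{[\gamma]}$ may violate them.
Theorem~\ref{thm:main} also gives no approximation ratio for a bilevel objective that depends on the follower's path.
Finally, its constants are far too large to predict computational performance.

\section{Conclusions}

We considered an unconstrained binary leader who raises integer arc costs, with at most $\kappa$ arcs per variable.
For this setting, local distributions of potentials approximate the whole leader--potential hull, with size polynomial in the unary input and an arbitrarily small exponent in the loss.
The loss falls entirely on the leader coordinates, so one formulation serves every supply.
Unit-supply cuts cannot give a comparable guarantee.

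Three questions remain open here: whether the factor can be polylogarithmic for $\kappa=1$, whether the size can be polynomial when costs are encoded in binary, and whether the additive term $L^{-2}$ can be removed.

\appendix
\section{Deferred Proofs}\label{appx}

\subsection{Rounding a field}\label{appx:field}

We use two standard facts about Poisson processes~\cite{Kingman}: independent marking and measurable maps preserve the Poisson property.
We also use the following direct consequence of the definition.
Let $\lambda>0$, and let a Poisson process on $\R\times\Omega$ have intensity $\lambda^{-1}e^{\xi/\lambda}\,d\xi\otimes\mu$, where $\mu$ has total mass $C\in(0,\infty)$.
Then the smallest first coordinate is distributed as $\lambda\ln(E/C)$, where $E$ is a standard exponential variable.
The mark of the point that attains it has law $\mu/C$.

\begin{proofof}{Lemma~\ref{lem:field}}
We use downward induction on the depth $j$.
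Every comparison under $\pP$ below involves at most three points when $j\le2k-2$, and at most two when $j=2k-1$.
It thus involves at most $2k+1$ nodes and takes place in an ordinary probability space.

\smallskip\noindent\emph{Base case.}
If $\nu=\delta$ or $s=\delta$, take $H=h$, and let $\mathcal L_{\nu,s}$ be the point mass at zero.
Properties (a) and (b) are immediate, and~\eqref{eq:increment} gives $Y\le sp$.
If $\nu=\delta\le p$, the probability bound in (c) exceeds one.
If $s=\delta\le\eta$, then $h(z)-h(y)\le\nu s\le\nu\eta$, so $Y=0$.

From now on $\nu,s>\delta$.
Put
\[
g=\frac\epsilon m=\frac{\nu s}{2m^3},\qquad\lambda=10g,\qquad K'=\frac K{20},\qquad d(w,z)=\pE|\Phi_z-\Phi_w|.
\]

\smallskip\noindent\emph{Step 1: one seed.}
For $w\in Z$, define
\[
A^w_z=\min\{(\Phi_z-\Phi_w)_+,\,s/m\},\qquad B^w_z=(\Phi_z-\Phi_w-s/m)_+ .
\]
These are fields at levels $(\nu,s/m)$ and $(\nu/m,s)$, and their sum is $(\Phi_z-\Phi_w)_+$.
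Let $H_A$ and $H_B$ be independent roundings of them, given by induction.
Both have error at most $g$ and satisfy (c) with constant $K'$.

Choose $\varphi$ uniformly in $[0,g)$, independently of $H_A$ and $H_B$, and set
\[
\sigma(\xi)=\xi+\chi\bigl((\xi-\varphi)\bmod g\bigr),\qquad\chi(\upsilon)=\min\{g,m\upsilon\}-\upsilon .
\]
The function $\sigma$ is continuous.
It has slope $m$ on an interval of length $g/m$ in each period and is constant elsewhere.
The difference $\sigma(\xi)-\xi$ lies in $[0,g]$, and its law does not depend on $\xi$.
Hence, for $\xi\le\xi'$,
\begin{equation}\label{eq:stair}
\E[\sigma(\xi')-\sigma(\xi)]=\xi'-\xi,\qquad
\Pr[\sigma(\xi')>\sigma(\xi)]\le\frac{\bm1[\xi'>\xi]}m+\frac{\xi'-\xi}g .
\end{equation}
Define $G^w=H_A+\sigma\circ H_B$, with error
\[
\Delta(z)=G^w(z)-\pE(\Phi_z-\Phi_w)_+\in[-2g,3g].
\]
This error is a sum of three independent terms, with laws $\mathcal L_{\nu,s/m}$, $\mathcal L_{\nu/m,s}$, and that of $\sigma(0)$.
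Its law therefore depends only on the level, and not on $\Phi$, $w$, or $z$.

\smallskip\noindent\emph{Step 2: the minimum over seeds.}
For each $w\in Z$, take an independent Poisson process of offsets $o\in\R$ with intensity $\lambda^{-1}e^{o/\lambda}\,do$.
Attach to each offset an independent copy $G$ of $G^w$, and set
\[
M(z)=\min_{(w,o,G)}\{h(w)+2G(z)+o\}.
\]
Since $2\xi_+=\xi+|\xi|$, the expression being minimized equals $h(z)+\xi$, where $\xi=o+d(w,z)+2\Delta(z)$.
For fixed $z$, the triples $(\xi,w,G)$ form a Poisson process with intensity $\lambda^{-1}e^{\xi/\lambda}\,d\xi\otimes\mu$.
On the seed $w$, the measure $\mu$ has density $e^{-(d(w,z)+2\Delta(z))/\lambda}$ with respect to the law of $G^w$.
Its total mass is
\[
C(z)=\E e^{-2\Delta/\lambda}\sum_{w\in Z}e^{-d(w,z)/\lambda}.
\]
Thus
\begin{equation}\label{eq:gumbel}
M(z)=h(z)+\lambda\ln(E/C(z))
\end{equation}
for a standard exponential variable $E$.

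Call the minimizing triple the \emph{winner} at $z$.
Its seed is $w$ with probability proportional to $e^{-d(w,z)/\lambda}$.
Since $d(z,z)=0$ and $\epsilon/\lambda=m/10$,
\begin{equation}\label{eq:far}
\Pr[\text{the seed $w$ of the winner at $z$ has }d(w,z)>\epsilon]\le|Z|e^{-m/10}.
\end{equation}
Given its seed $w$, the function of the winner has density $e^{-2\Delta(z)/\lambda}/\E e^{-2\Delta/\lambda}$ with respect to the law of $G^w$.
This density is at most $e$, because $2\Delta$ ranges over an interval of length $10g=\lambda$.

\smallskip\noindent\emph{Step 3: reflection.}
Apply Steps 1 and 2 independently to the field $s-\Phi$, obtaining $M^*$.
This field has mean $s-h$ and the same distances $d$, and its errors $\Delta$ have the same law.
It therefore has the same $C(z)$.
By~\eqref{eq:gumbel},
\[
H_0(z):=\frac{M(z)+s-M^*(z)}2=h(z)+\frac\lambda2\ln\frac E{E^*},
\]
where $E$ and $E^*$ are independent standard exponential variables.
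Finally, let $H(z)$ be the point of $[h(z)-\epsilon,h(z)+\epsilon]$ nearest to $H_0(z)$.
The error of $H(z)$ is a clipped logistic variable whose law depends only on the level.
This proves (a).
The logistic tail also gives
\begin{equation}\label{eq:clip}
\Pr[H(z)\ne H_0(z)]\le2e^{-2\epsilon/\lambda}=2e^{-m/5}.
\end{equation}

For (b), suppose $\pP(\Phi_y\le\Phi_z)=1$.
The same relation holds for $A^w$ and $B^w$, so every copy of $G^w$ has $G(y)\le G(z)$.
Hence $M(y)\le M(z)$, and in the same way $M^*(z)\le M^*(y)$.
Thus $H_0(y)\le H_0(z)$.
Clipping preserves this inequality because $h(y)\le h(z)$.

\smallskip\noindent\emph{Step 4: regular pairs with a large increment.}
Let $(y,z)$ be $(\eta,p)$-regular, and suppose first that $\nu\eta+sp>\epsilon$.
By~\eqref{eq:increment} and (a),
\[
H(z)-H(y)\le\nu\eta+sp+2\epsilon\le3(\nu\eta+sp).
\]
Since $K\ge20$, we get $Y\le3sp$, and $Y=0$ if $sp\le\nu\eta$.
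If $sp>\nu\eta$, then $sp>\epsilon/2$, so $p>\nu/(4m^2)$ and the probability bound in (c) exceeds one.
Thus (c) holds in this case.

\smallskip\noindent\emph{Step 5: regular pairs with a small increment.}
Now suppose $\nu\eta+sp\le\epsilon$, and fix a seed $w$ with $d(w,y)\le\epsilon$.
Both $A^w_z$ and $B^w_z$ are nondecreasing $1$-Lipschitz functions of $\Phi_z$ for a given $\Phi_w$.
Their increments from $y$ to $z$ are therefore at most $(\Phi_z-\Phi_y)_+$.
Furthermore, Markov's inequality and~\eqref{eq:increment} give
\[
\pP(B^w_z>B^w_y)\le\pP(\Phi_z-\Phi_w>s/m)\le\frac ms\bigl(d(w,y)+\nu\eta+sp\bigr)\le\frac{2m\epsilon}s=\frac\nu m .
\]
So $(y,z)$ is $(\eta,p)$-regular for both fields at their own levels.
Let $Y_A$ and $Y_B$ be the corresponding variables in (c).
By induction,
\[
\begin{aligned}
\E Y_A&\le K'sp/m,&\qquad\Pr[Y_A>0]&\le2m^3K'p/\nu,\\
\E Y_B&\le K'sp,&\Pr[Y_B>0]&\le2m^4K'p/\nu .
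\end{aligned}
\]

Put $Y_\sigma=\sigma(H_B(z))-\sigma(H_B(z)-Y_B)$.
We have $H_B(z)-Y_B\le H_B(y)+K'\nu\eta/m$, and $\sigma$ is nondecreasing and $m$-Lipschitz.
Hence
\[
\sigma(H_B(z))-\sigma(H_B(y))\le K'\nu\eta+Y_\sigma .
\]
Applying~\eqref{eq:stair} conditionally on $H_B$ gives $\E Y_\sigma=\E Y_B$ and
\[
\Pr[Y_\sigma>0]\le\frac{\Pr[Y_B>0]}m+\frac{\E Y_B}g\le2\cdot\frac{2m^3K'p}\nu .
\]
Consequently, $Y^w=(G^w(z)-G^w(y)-2K'\nu\eta)_+\le Y_A+Y_\sigma$ satisfies
\begin{equation}\label{eq:seed}
\E Y^w\le2K'sp,\qquad\Pr[Y^w>0]\le3\cdot\frac{2m^3K'p}\nu .
\end{equation}

Let $(w,o,G)$ be the winner at $y$.
Using the same triple in the minimum at $z$ shows that $M(z)-M(y)\le2(G(z)-G(y))$.
Define $Y_1=(G(z)-G(y)-2K'\nu\eta)_+$ if $d(w,y)\le\epsilon$, and $Y_1=0$ otherwise.
By the density bound of Step 2, $Y_1$ satisfies~\eqref{eq:seed} with an extra factor $e$.
The pair $(z,y)$ is $(\eta,p)$-regular for $s-\Phi$.
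Hence the winner at $z$ in $M^*$ defines a variable $Y_2$ with the same bounds, which controls $M^*(y)-M^*(z)$.

Let $\mathcal F$ be the event that one of these two winners has its seed at distance more than $\epsilon$, or that $H\ne H_0$ at $y$ or $z$.
Since $|Z|\le3N$, the bounds~\eqref{eq:far}, \eqref{eq:clip}, and~\eqref{eq:m} give
\[
\Pr[\mathcal F]\le(6N+4)e^{-m/10}\le\delta\le p .
\]
Outside $\mathcal F$, we have $H(z)-H(y)\le4K'\nu\eta+Y_1+Y_2$, so $Y\le Y_1+Y_2$.
On $\mathcal F$, we have $Y\le s+2\epsilon\le2s$.
Therefore
\[
\E Y\le(4eK'+2)sp\le Ksp,\qquad
\Pr[Y>0]\le(6eK'+1)\frac{2m^3p}\nu\le\frac{2m^3Kp}\nu .
\]
This proves (c).
\end{proofof}

\subsection{From a rounded field to integer potentials}

\begin{proofof}{Theorem~\ref{thm:round}}
Apply Lemma~\ref{lem:field} at level $(1,1)$, where $K=20^{2k}$, to the field
\[
\Phi_{(v,\tau)}=\frac1U\min\{U,(\vartheta_v+\tau)_+\}.
\]
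It equals zero for $\tau=-U$ and one for $\tau=U$.
By (b), $H(v,\tau)$ is nondecreasing in $\tau$, and the values $H_\bot=H(v,-U)$ and $H_\top=H(v,U)$ do not depend on $v$.
For $|\tau|>U$, we identify $(v,\tau)$ with the nearer of $(v,\pm U)$, which has the same value of $\Phi$.

By (a), $\E H=h$, so $\E(H_\top-H_\bot)=1$.
We may therefore define a probability measure on pairs $(H,\rho)$ as the product of the law of $H$ and Lebesgue measure, restricted to $H_\bot\le\rho<H_\top$.
For such a pair, set
\[
\Theta_v=-\min\{\tau:\ H(v,\tau)>\rho\}\in\{-U,\dots,U-1\}.
\]

\smallskip\noindent\emph{Means.}
The number $\Theta_v+U$ counts the shifts $\tau\in\{-U,\dots,U-1\}$ with $H(v,\tau)>\rho$.
Integrate over $\rho$ and then over the original law of $H$.
This gives
\[
\E\Theta_v+U=\sum_{\tau=-U}^{U-1}\E\bigl[H(v,\tau)-H_\bot\bigr]
=\pE\sum_{\tau=-U}^{U-1}\Phi_{(v,\tau)}=\pE\vartheta_v+\frac{U-1}2,
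\]
which proves (i).

\smallskip\noindent\emph{Tails.}
Let $p=\pP(\vartheta_u-\vartheta_v>c)$.
If $\Theta_u-\Theta_v>c$, then for $\tau=-\Theta_u\in\{-U+1,\dots,U\}$ we have
\begin{equation}\label{eq:window}
\max\{H(v,\tau+c),\,H(u,\tau-1)\}\le\rho<H(u,\tau).
\end{equation}
The event $\Phi_{(u,\tau)}>\Phi_{(v,\tau+c)}$ implies $\vartheta_u-\vartheta_v>c$.
If $p=0$, then (b) makes~\eqref{eq:window} impossible, which proves (ii).

In general, the pair $((v,\tau+c),(u,\tau))$ is $(\delta,p+\delta)$-regular, and the pair $((u,\tau-1),(u,\tau))$ is $(1/U,\delta)$-regular.
Let $Y_\tau$ and $Y'_\tau$ be their variables in (c).
The interval~\eqref{eq:window} has length at most $K\delta$ if $Y_\tau=0$, and at most $K/U+Y'_\tau$ in any case.
Summing the expected lengths over the $2U$ values of $\tau$ yields
\[
\begin{aligned}
\Pr[\Theta_u-\Theta_v>c]
&\le2U\Bigl(K\delta+\frac KU\cdot2m^3K(p+\delta)+K\delta\Bigr)\\
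&=\alpha(p+\delta)+4UK\delta\le\alpha(p+2U\delta).
\end{aligned}
\]
Since $2U\delta\le1/N$ by~\eqref{eq:m}, this proves (iii).

\smallskip\noindent\emph{Sampling.}
In Step 2 of the previous proof, let $o_w$ be the smallest offset of the seed $w$.
An offset larger than $o_z+\lambda$ cannot win at $z$, because $d(z,z)=0$ and $2\Delta$ varies by at most $\lambda$.
It suffices to generate the offsets up to $\max_wo_w+\lambda$.
Under the change of variables $o\mapsto e^{o/\lambda}$, the processes have unit rate on $(0,\infty)$, so the expected number of these offsets is at most $e|Z|(1+\ln|Z|)$.
Each offset requires two independent recursive calls, and the recursion has depth less than $2k$.
The local expectations needed in one call take $N^{O(k)}$ operations.
Thus $H$ can be sampled in an expected number $N^{O(k)}$ of operations.

To sample $(H,\rho)$, draw $H$ and an independent uniform $\rho\in[-1,2]$, and repeat until $H_\bot\le\rho<H_\top$.
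All values of $H$ lie in $[-1,2]$, so each trial succeeds with probability $1/3$.
\end{proofof}

\subsection{The leader--potential hull}\label{appx:hull}

\begin{proofof}{Theorem~\ref{thm:main}}
Both the containment and the leader factor are preserved when the potentials of the subdivision nodes are projected out.
We therefore work on the subdivided network.
It has at most $L$ nodes and $L$ arcs, and $\sum_a(|c_a|+d_a)\le L$.
In particular, \eqref{eq:lp} has size $L^{O(k)}$.

\smallskip\noindent\emph{Containment.}
For binary $\bm x$, the feasible potentials form a pointed polyhedron with recession cone
\[
\mathcal C=\{\bm\zeta:\ D^\top\bm\zeta\le\bm0,\ \zeta_t=0\}.
\]
At a vertex, the tight arcs contain a spanning tree of the underlying undirected graph.
Each potential is then a signed sum of costs along a tree path, and hence an integer in $[-L,L]$.
The point mass at this vertex gives a local family that satisfies~\eqref{eq:lp} together with $\bm x$.
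Since $\mathcal R_k$ is convex and closed under adding vectors of $\mathcal C$ to the potentials, it contains $\conv(\mathcal S)$.

\smallskip\noindent\emph{Leader factor.}
Take a solution of~\eqref{eq:lp} that projects to $(\bm x,\bm\theta)$.
Shift its local family by $L$, and apply Theorem~\ref{thm:round} with $U=2L$ and $N=2L^2$.
Let $\alpha_k$ be the resulting value of $\alpha$; it has the stated order.
Put $\bm\Theta'=\bm\Theta-\Theta_t\bm1$, so that $\E\bm\Theta'=\pE\bm\vartheta$ by (i).
Set $X_i=1$ if some arc $a=(u,v)$ with $i(a)=i$ has $\Theta_u-\Theta_v>c_a$, and $X_i=0$ otherwise.

By (ii), every arc satisfies $\Theta_u-\Theta_v\le c_a+d_a$.
Hence $(\bm X,\bm\Theta')\in\mathcal S$ always.
By (ii) again, $X_i=0$ whenever $x_i=0$.
By (iii) and a union bound over at most $\kappa$ arcs,
\[
\E X_i\le\kappa\alpha_k(x_i+L^{-2}).
\]
Thus $\E\bm X\le\bm x^{[\kappa\alpha_k]}$.
Because $Q\ge0$, changing a coordinate of $\bm X$ from zero to one preserves membership in $\mathcal S$.
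Doing so at random, with suitable probabilities, makes the mean equal to $\bm x^{[\kappa\alpha_k]}$.
This shows that $(\bm x^{[\kappa\alpha_k]},\pE\bm\vartheta)\in\conv(\mathcal S)$.
Adding $\bm\zeta\in\mathcal C$ gives $(\bm x^{[\kappa\alpha_k]},\bm\theta)\in\conv(\mathcal S)$.
\end{proofof}

\subsection{Separation and interdiction}

\begin{proofof}{Corollary~\ref{cor:separation}}
Fix the coordinates $(\bar{\bm x},\bar{\bm\theta})$ in~\eqref{eq:lp}.
If the system is infeasible, Farkas' lemma gives a violated inequality that is valid for $\mathcal R_k$, and hence for $\mathcal S$.
If it is feasible, Theorem~\ref{thm:main} gives the stated membership.
The two bounds follow by maximizing $\bm\beta^\top\bm\theta$ and using, in turn, the containment and the leader factor.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:interdiction}}
Maximize $\bm\beta^\top\bm\theta$ over~\eqref{eq:lp} with the added constraint $\bm b^\top\bm x\le B$.
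Here $\bm\beta$ is extended by zero to the subdivision nodes, and it remains a supply.
The maximum is finite because $\bm\beta^\top\bm\zeta\le0$ for $\bm\zeta\in\mathcal C$.
It is at least $\mathrm{OPT}$, because the mean of a random decision and its optimal potentials lies in $\conv(\mathcal S)$.

Let $(\bm x,\bm\theta)$ be optimal, and construct $(\bm X,\bm\Theta')$ as in Appendix~\ref{appx:hull}.
Then
\[
\E f_{\bm\beta}(\bm X)\ge\bm\beta^\top\E\bm\Theta'=\bm\beta^\top\pE\bm\vartheta\ge\bm\beta^\top\bm\theta\ge\mathrm{OPT},
\]
and $\E\,\bm b^\top\bm X\le\gamma(B+nB/L^2)\le2\gamma B$.
For the second statement, let $\bm X'$ equal $\bm X$ with probability $1/(2\gamma)$, and $\bm0$ otherwise.
\end{proofof}

\end{document}
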